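\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Le}{\hat L_e}
\newcommand{\Lo}{\hat L_{\mathcal O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{Edge Agreement of Second-order Multi-agent Systems under Directed Graphs: A Weight-independent Quantization Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how coarsely relative positions and velocities may be quantized in the standard second-order agreement protocol. The $N$ agents have globally Lipschitz dynamics and interact over a fixed weighted digraph with a spanning tree. For logarithmic quantizers, we prove that every quantization interval below an explicit number of order $N^{-3/2}$ allows exponential edge agreement at any prescribed rate. This number depends on neither the topology, the weights nor the Lipschitz constants, although the required gains do. For errors known only through their relative size, the exponent $3/2$ is optimal. On a suitable graph no gains tolerate all vector-valued errors of relative size $22N^{-3/2}$ (dimension at least two, $N\ge30$), and for large $N$ the same holds for time-varying scalar errors of relative size $O(N^{-3/2}\ln N)$. We also give a margin for each individual graph, which is optimal up to a factor $\sqrt2$ in high dimension. For uniform quantizers, we determine the worst-case position error allowed by the error bound, asymptotically for large gains.
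\end{abstract}

\noindent\textit{Key words:} Edge agreement, edge Laplacian, quantized measurements, effective resistance.

\section{Introduction}

When a network is described by the differences along its edges, consensus becomes the stability of an equilibrium. This viewpoint was developed in \cite{ZM} and carried over to digraphs by Zeng, Wang and Zheng, see \cite{ZWZ}. It suits quantized relative measurements, because the errors then arise on the edges.

For first-order agents, quantized agreement has been analysed through the incidence matrix \cite{DJ} and, on digraphs with a spanning tree, by nonsmooth methods \cite{Wei}. Second-order agents on undirected graphs are treated in \cite{LCD,GD}, and \cite{LCD} observes that directed links can produce oscillations. Second-order results for digraphs include a sampled-data scheme \cite{CLJ} and a scheme with dynamically rescaled quantizers \cite{ZWZZ}. A related line of work studies uncertain edge weights in first-order networks. The margins are expressed by effective resistances for undirected graphs \cite{ZB}, and by a Nyquist criterion for one uncertain edge of a digraph \cite{MZ}.

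The closest result that we know is the main theorem of \cite{ZWZ}, which covers nonlinear second-order agents, static quantizers and general digraphs. It gives practical agreement for uniform quantizers and exponential agreement for sufficiently fine logarithmic ones. However, its hypotheses force the Lipschitz constants to be below $0.21$. Its admissible quantization interval also tends to zero as the weights become uneven, already for three agents. It thus leaves open whether one quantizer can serve all networks of a given size, and how fine that quantizer must be.

We keep the agents and the protocol of \cite{ZWZ} and make two contributions. First, we attach an index $\mu(\G)$ to the edge Laplacian and prove exponential agreement whenever the logarithmic quantization interval is below $1/(\sqrt2\mu(\G))$, for arbitrary Lipschitz constants and suitably large gains. This exceeds the interval of \cite{ZWZ} on every graph. Our main estimate is $\mu(\G)=O(N^{3/2})$, uniformly over all weighted digraphs with a spanning tree. For uniform quantizers we find the leading term of the worst-case position error at large gains. Second, we prove converses that hold for all gains. Over the class of errors with a given relative size, the worst-case margin is of exact order $N^{-3/2}$ in dimension $n\ge2$, and of this order up to a factor $\ln N$ for $n=1$. The converses concern this class of errors and not one particular quantizer.

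Section 2 collects notation and known facts. Section 3 contains the convergence theorem and its converses. Examples are worked out in Section 4, and Section 5 concludes.

\section{Basic Notions and Preliminary Results}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\|\cdot\|$ for the spectral norm, and $\ii$ for the imaginary unit. Let $\G$ be a digraph with $N\ge2$ nodes, $L$ edges and no loops. If $e_k=(j,i)$ is an edge, we call $i$ its head and say that $i$ listens to $j$, with weight $w_k=a_{ij}>0$. Otherwise $a_{ij}=0$. Put $\deg(i)=\sum_ja_{ij}$.

The $k$-th column $E_k$ of the incidence matrix $E$ has $+1$ in row $j$ and $-1$ in row $i$. The $k$-th column of $E_\odot^w$ has the single nonzero entry $-w_k$, in row $i$. The graph Laplacian is $L_\G=E_\odot^wE^T$ and the edge Laplacian is $L_e=E^TE_\odot^w$.

Throughout, $\G$ is \emph{quasi-strongly connected}, that is, it has a directed spanning tree. Listing the tree edges first and collecting their columns in $E_\T$, we have $E=E_\T R$, where the first $N-1$ columns of $R$ form the identity. Set $\Lo=E_\T^TE_\odot^w$. The matrix $\Le=\Lo R^T$ is the \emph{essential edge Laplacian} of \cite{ZWZ}.

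\begin{lem}[\cite{ZWZ}]\label{lem:eig}
The eigenvalues of $\Le$ are the $N-1$ nonzero eigenvalues of $L_\G$, and their real parts are positive.
\end{lem}

For real $\omega$ define $\Gamma(\omega)=R^T(\ii\omega I+\Le)^{-1}\Lo$. Since $E_\T^TL_\G=\Le E_\T^T$,
\begin{equation}\label{eq:Gamma}
\Gamma(\omega)=E^T(\ii\omega I+L_\G)^{-1}E_\odot^w=(\ii\omega I+L_e)^{-1}L_e\qquad(\omega\ne0).
\end{equation}
Up to normalization, the diagonal entries of $\Gamma$ are the single-edge transfer functions of \cite{MZ}. To treat all edges together we use the diagonally scaled norm from robust control \cite{ZDG},
\[
\mu(\G)=\inf_D\ \sup_{\omega\in\R}\|D\Gamma(\omega)D^{-1}\|,
\]
where $D$ ranges over positive diagonal matrices. The matrix $\Pi=\Gamma(0)$ is a nonzero projection, so $\mu(\G)\ge1$.

\begin{lem}[Bounded real lemma, \cite{ZDG}]\label{lem:brl}
If $\sup_\omega\|D\Gamma(\omega)D^{-1}\|<\bar\mu$, there is a positive definite $P$ such that, for all vectors $s$ and $d$,
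\[
-2s^TP(\Le s+\Lo d)+|DR^Ts|^2\le\bar\mu^2|Dd|^2 .
\]
\end{lem}

\begin{lem}[\cite{YCC}]\label{lem:ycc}
For $\alpha,\beta>0$, the system $\ddot x=-L_\G(\alpha x+\beta\dot x)$ reaches agreement from all initial states if and only if $(\alpha/\beta^2)(\im\nu)^2<|\nu|^2\re\nu$ for every nonzero eigenvalue $\nu$ of $L_\G$.
\end{lem}

\section{Quantization Margin of Second-order Edge Agreement under Directed Graphs}

Graph matrices act blockwise on stacked vectors, and we omit the factors $\otimes I_n$.

\subsection{Problem Formulation}

Agent $i$ has position $x_i\in\R^n$ and velocity $v_i\in\R^n$. With gains $\alpha,\beta>0$ and a quantizer $Q$, the closed loop is
\begin{equation}\label{eq:agents}
\dot x_i=v_i,\qquad
\dot v_i=f(x_i,v_i,t)+\alpha\sum_ja_{ij}Q(x_j-x_i)+\beta\sum_ja_{ij}Q(v_j-v_i).
\end{equation}

\begin{assum}\label{as}
The map $f$ is continuous, and there are $\xi_1,\xi_2\ge0$ with $|f(x,v,t)-f(y,z,t)|\le\xi_1|x-y|+\xi_2|v-z|$ for all arguments.
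\end{assum}

In \cite{ZWZ}, $Q$ applies a scalar map $q$ to each component. It is called uniform if $|q(a)-a|\le\delta_u$ and logarithmic if $|q(a)-a|\le\delta_l|a|$. Let $x_e=E^Tx$ and $v_e=E^Tv$, and let $F$ stack the values of $f$. Denote by $d_k^x,d_k^v$ the two measurement errors on edge $k$. Then
\begin{equation}\label{eq:loop}
\dot x=v,\qquad \dot v=F-E_\odot^w(\alpha x_e+\beta v_e+d),\qquad d=\alpha d^x+\beta d^v,
\end{equation}
and the two types of quantizer give, for every $k$,
\begin{gather}
|d^x_k|_\infty\le\delta_u,\qquad |d^v_k|_\infty\le\delta_u,\tag{U}\\
|d^x_k|\le\delta_l|x_{e,k}|,\qquad |d^v_k|\le\delta_l|v_{e,k}|.\tag{L}
\end{gather}
As in the sector bound approach \cite{FX} and in \cite{ZWZ}, only these bounds are used. A \emph{trajectory under} (U) or (L) is a locally absolutely continuous solution of \eqref{eq:loop} on $[0,\infty)$ whose errors are measurable and obey the bound almost everywhere. The error sets are convex and vary continuously with the state. Hence all Carath\'eodory, Filippov and Krasovskii solutions of \eqref{eq:agents} are trajectories, even if each sensor has its own quantizer.

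Let $x_\T=E_\T^Tx$, $v_\T=E_\T^Tv$ and $z_\T=(x_\T,v_\T)$. Since $x_e=R^Tx_\T$ and $v_e=R^Tv_\T$, \emph{edge agreement} means $z_\T(t)\to0$. We measure the gains by
\[
\gamma=\frac\alpha\beta,\qquad \eta=\frac{\alpha}{\beta^2}+\frac{\xi_1}{\alpha}+\frac{\xi_2}{\beta}.
\]
For any fixed $\gamma$, we have $\eta\to0$ as $\beta\to\infty$. The choice $\alpha=\sigma^2$, $\beta=\sigma^3$ of \cite{ZWZ} also gives $\eta\to0$ as $\sigma\to\infty$. In the variables $p=\alpha x_\T$ and $s=\alpha x_\T+\beta v_\T$, the dynamics on the spanning tree are
\begin{equation}\label{eq:red}
\gamma^{-1}\dot p=s-p,\qquad \beta^{-1}\dot s=-\Le s-\Lo d+g,
\end{equation}
where $g=(\alpha/\beta^2)(s-p)+E_\T^TF$. By Assumption \ref{as},
\begin{equation}\label{eq:g}
|g|\le\eta\max(|p|,|s-p|).
\end{equation}

\subsection{Main Results}

We first bound $\mu(\G)$ in terms of $N$. This needs a planar lemma, whose proof adapts the polygon method that Dmitriev and Dynkin \cite{DD} used for eigenvalues of stochastic matrices.

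\begin{lem}\label{lem:poly}
Let $U$ be a set of at most $M$ points in the closed unit disc of $\C$, with $1\in U$. Suppose that for each $u\in U\setminus\{1\}$ the number $\ii u$ is a nonnegative combination of the differences $u'-u$, $u'\in U$. Put $b_M=\arctan\bigl(3\pi/(2\sqrt M)\bigr)$. Then for each $u\in U$, the number $1-u$ lies in the cone
\[
\mathcal K_M=\{te^{\ii\phi}:\ t\ge0,\ b_M-\pi/2\le\phi\le\pi/2\}.
\]
\end{lem}

\begin{proof}
Assume $U\ne\{1\}$ and let $H(\theta)=\max_{u\in U}\re(e^{-\ii\theta}u)$. The directions in which $1$ is a maximizer form an arc $[-a,b]$ with $a,b\ge0$ and $a+b\le\pi$. On this arc $\re(e^{-\ii\theta}(1-u))\ge0$ for all $u\in U$. It therefore suffices to show $b\ge b_M$, and we may assume $b<\pi/2$.

The interval $[b,2\pi-a]$ splits into at most $M-1$ pieces, on each of which one vertex $u\ne1$ of the convex hull is a maximizer. There $H'(\theta)=-\re(e^{-\ii\theta}\ii u)\ge0$ by the hypothesis. Thus $H\ge H(b)=\cos b>0$ on the whole interval, and in particular $\cos a>0$. On a piece $[\theta-\ell,\theta]$ the function $H$ is a positive sinusoid, so $\ell<\pi$ and
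\[
0<H(\theta-\ell)=H(\theta)\cos\ell-H'(\theta^-)\sin\ell\le H(\theta)\cos\ell .
\]
Hence $\ell<\pi/2$. The lengths $\ell$ together with $a$ are at most $M$ numbers with sum $2\pi-b\ge3\pi/2$. Multiplying the inequalities and using $\cos t\le e^{-t^2/2}$ on $[0,\pi/2]$ gives
\[
\cos b\le\cos a\prod\cos\ell\le\exp\Bigl(-\frac{(3\pi/2)^2}{2M}\Bigr).
\]
Therefore $1+\tan^2b\ge1+(3\pi/2)^2/M$.
\end{proof}

The next lemma is the main estimate. Besides Lemma \ref{lem:poly}, it uses the standard symmetrization of $L_\G$ by its left null vector and Foster's identity for effective resistances \cite{Fo}.

\begin{lem}\label{lem:mu}
Every quasi-strongly connected weighted digraph on $N$ nodes satisfies
\[
\mu(\G)\le2(N-1)\Lambda_N,\qquad \Lambda_N=\sqrt{1+(N-1)/22}.
\]
\end{lem}

\begin{proof}
Suppose first that $\G$ is strongly connected, and take a positive vector $\rho$ with $\rho^TL_\G=0$. For an edge $e_l$ with head $h$ put $c_l=\rho_hw_l$. Then
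\[
B:=\diag(\rho)L_\G+L_\G^T\diag(\rho)=E\diag(c)E^T,
\]
because both sides have zero row sums and the same off-diagonal entries. Let $r_k=E_k^TB^+E_k>0$, where $B^+$ is the pseudoinverse. Foster's identity reads
\begin{equation}\label{eq:foster}
\sum_kc_kr_k=\operatorname{tr}(B^+B)=N-1 .
\end{equation}
We claim that
\begin{equation}\label{eq:entry}
|\Gamma_{kl}(\omega)|\le2\Lambda_Nr_kc_l\qquad\text{for all }k,l,\omega .
\end{equation}
By conjugation and continuity we may take $\omega>0$. Fix $e_k=(j,i)$, let $A=\diag(\rho)(\ii\omega I+L_\G)$, and define $\varphi\in\C^N$ by $\varphi^TA=-E_k^T$. By \eqref{eq:Gamma}, $\Gamma_{kl}(\omega)=c_l\varphi_h$, where $h$ is the head of $e_l$. We bound $\varphi$ in three steps.

First, the real part of $\varphi^TA\bar\varphi=\bar\varphi_i-\bar\varphi_j$ gives $\frac12\varphi^TB\bar\varphi\le|\varphi_i-\varphi_j|$. By Cauchy--Schwarz, $|\varphi_i-\varphi_j|^2\le r_k\varphi^TB\bar\varphi$. Hence $|\varphi_i-\varphi_j|\le2r_k$.

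Second, for $h\notin\{i,j\}$ we have
\[
\rho_h(\ii\omega+\deg(h))\varphi_h=\sum_b\rho_ba_{bh}\varphi_b,\qquad \sum_b\rho_ba_{bh}=\rho_h\deg(h).
\]
So $|\varphi_h|<|\varphi|_\infty$, and $|\varphi|_\infty=\max(|\varphi_i|,|\varphi_j|)$.

Third, define $u\in\C^N$ by $u_i=u_j=1$ and
\[
\ii\omega u_h=\sum_ba_{hb}(u_b-u_h)\qquad(h\notin\{i,j\}).
\]
By strict diagonal dominance, $u$ exists and $|u|_\infty=1$. Its entries satisfy the hypothesis of Lemma \ref{lem:poly} with $M=N-1$. The vector $y=Au$ vanishes outside $\{i,j\}$, and
\[
y_h=\rho_h\Bigl(\ii\omega+\sum_ba_{hb}(1-u_b)\Bigr)\in\mathcal K_M\setminus\{0\}\qquad(h\in\{i,j\}).
\]
The cone has opening $\pi-b_M$, so $|y_i+y_j|\ge\max(|y_i|,|y_j|)\sin b_M$. Moreover $\varphi_iy_i+\varphi_jy_j=\varphi^TAu=u_i-u_j=0$. It follows that
\[
\varphi_i=\frac{y_j}{y_i+y_j}(\varphi_i-\varphi_j),\qquad
\varphi_j=\frac{y_i}{y_i+y_j}(\varphi_j-\varphi_i).
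\]
Since $1/\sin b_M=\sqrt{1+4M/(9\pi^2)}\le\Lambda_N$, we obtain $|\varphi|_\infty\le2\Lambda_Nr_k$. This proves \eqref{eq:entry}.

With $D=\diag(\sqrt{c_k/r_k})$, the $(k,l)$ entry of $D\Gamma D^{-1}$ has modulus at most $2\Lambda_N\sqrt{c_kr_k}\sqrt{c_lr_l}$. By \eqref{eq:foster}, its Frobenius norm is at most $2(N-1)\Lambda_N$.

If $\G$ is not strongly connected, add all missing edges with weight $\epsilon$. By \eqref{eq:Gamma}, $\Gamma^\epsilon_{kl}(\omega)\to\Gamma_{kl}(\omega)$ as $\epsilon\to0$, for original edges $k,l$ and $\omega\ne0$. Given $t\in(0,1)$, a small $\epsilon$ therefore yields
\[
t\sup_\omega|\Gamma_{kl}(\omega)|\le\sup_\omega|\Gamma^\epsilon_{kl}(\omega)|\le2\Lambda_Nr_k^\epsilon c_l^\epsilon
\]
for all original $k,l$. The same scaling, restricted to these edges, gives $t\mu(\G)\le2(N-1)\Lambda_N$. Let $t\to1$.
\end{proof}

We can now state the convergence theorem.

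\begin{thm}\label{thm:main}
Let $\G$ be quasi-strongly connected and let Assumption \ref{as} hold, with arbitrary $\xi_1,\xi_2$.

(1) Uniform quantizers. There are $\eta_0,C>0$, depending only on $\G$ and $n$, such that for $\eta\le\eta_0$ every trajectory under (U) satisfies, for each edge $k$,
\begin{equation}\label{eq:unif}
\limsup_{t\to\infty}|x_{e,k}|_\infty\le\Bigl(1+\frac\beta\alpha\Bigr)\delta_u\Bigl(\sum_l|\Pi_{kl}|+C\eta\Bigr),\qquad
\limsup_{t\to\infty}|v_e|\le C\Bigl(1+\frac\alpha\beta\Bigr)\delta_u .
\end{equation}
For $f=0$, any gains and any $k$, some trajectory under (U) has $|x_{e,k}|_\infty\equiv(1+\beta/\alpha)\delta_u\sum_l|\Pi_{kl}|$.

(2) Logarithmic quantizers. Suppose that
\begin{equation}\label{eq:cond}
\delta_l<\frac1{\sqrt2\,\mu(\G)} .
\end{equation}
This holds, whatever the topology and the weights, if
\begin{equation}\label{eq:univ}
\delta_l<\frac{1}{2\sqrt2\,(N-1)\sqrt{1+(N-1)/22}} .
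\end{equation}
Put $\vartheta=1-2\mu(\G)^2\delta_l^2$. There is $\eta_0>0$, depending only on $\G$ and $\delta_l$, such that for $\eta\le\eta_0$ every trajectory under (L) satisfies
\[
|z_\T(t)|\le C'e^{-\vartheta\gamma t/5}|z_\T(0)|\qquad(t\ge0),
\]
where $C'$ depends only on $\G,\delta_l,\alpha,\beta$. In particular, any rate is achieved by fixing $\gamma$ and taking $\beta$ large.
\end{thm}

\begin{proof}
(1) Put $\bar d=(\alpha+\beta)\delta_u$, so that $|d|_\infty\le\bar d$. Let $K=\int_0^\infty\|e^{-\Le t}\|\,dt$, which is finite by Lemma \ref{lem:eig}, and let $\eta_0=1/(4K)$. Denote by $\bar p,\bar s$ the suprema of $|p|,|s|$ over $[0,t]$. Variation of constants in \eqref{eq:red}, with \eqref{eq:g}, gives
\[
\bar p\le\bar s,\qquad \bar s\le K\|\Lo\|\sqrt{nL}\,\bar d+K\eta(\bar p+\bar s),
\]
up to additive terms that come from the initial state and do not depend on $t$. Since $2K\eta\le1/2$, both $p$ and $s$ are bounded. The same inequalities then hold for the upper limits, without the additive terms. Thus
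\begin{equation}\label{eq:crude}
\limsup|p|\le\limsup|s|\le2K\|\Lo\|\sqrt{nL}\,\bar d .
\end{equation}
As $\beta v_e=R^T(s-p)$, this proves the velocity bound.

For the positions, let $y=R^T\bigl(p+(\alpha/\beta^2)\Le^{-1}s\bigr)$. By \eqref{eq:red},
\[
\gamma^{-1}\dot y=-y-\Pi d+R^T\Le^{-1}\bigl(g+(\alpha/\beta^2)s\bigr).
\]
By \eqref{eq:g} and \eqref{eq:crude}, the last term and the difference $y-\alpha x_e$ both have upper limit $O(\eta\bar d)$ in norm. Also $|(\Pi d)_k|_\infty\le\bar d\sum_l|\Pi_{kl}|$. This gives \eqref{eq:unif}.

If $f=0$, let all components of $d_l^x$ and $d_l^v$ equal $-\delta_u\operatorname{sgn}\Pi_{kl}$. Then $p=s=-\Le^{-1}\Lo d$ is an equilibrium of \eqref{eq:red} with $\alpha x_e=-\Pi d$, which has the stated error.

(2) Lemma \ref{lem:mu} shows that \eqref{eq:univ} implies \eqref{eq:cond}. Choose $\bar\mu>\mu(\G)$ with $1-2\bar\mu^2\delta_l^2\ge3\vartheta/4$, and take $D$ and $P$ as in Lemma \ref{lem:brl}. After rescaling both we may assume $D\ge I$. The norm $|y|_D=|DR^Ty|$ then satisfies $|y|_D\ge|y|$. Define
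\[
V=\beta^{-1}s^TPs+\gamma^{-1}|p|_D^2,\qquad W=|p|_D^2+|s-p|_D^2 .
\]
Condition (L) gives $|d_k|^2\le2\delta_l^2(\alpha^2|x_{e,k}|^2+\beta^2|v_{e,k}|^2)$, so $|Dd|^2\le2\delta_l^2W$. We also have $|s|^2\le2W$ and $|g|\le\eta\sqrt W$, and
\[
\frac{d}{dt}\,\gamma^{-1}|p|_D^2=2\langle p,s-p\rangle_D=|s|_D^2-W .
\]
Applying Lemma \ref{lem:brl} to each of the $n$ coordinates, we obtain almost everywhere
\[
\dot V\le\bar\mu^2|Dd|^2+2s^TPg-W\le-\Bigl(\frac{3\vartheta}4-3\|P\|\eta\Bigr)W .
\]
Take $\eta_0=\vartheta/(12\|P\|)$. Then $\dot V\le-\vartheta W/2$ and $\gamma V\le(1+2\|P\|\eta)W\le7W/6$. Hence $\dot V\le-\frac37\vartheta\gamma V$. Since $V$ is a positive definite quadratic form in $z_\T$ and $3/14>1/5$, the claim follows.
\end{proof}

\begin{rem}\label{rem:comp}
We compare Theorem \ref{thm:main} with \cite{ZWZ}. Let $H$ solve $H\Le+\Le^TH=I$ (with the sign as in \cite{ZWZZ}), and let $h_1\le h_2$ be its extreme eigenvalues. The conditions of \cite{ZWZ} are $h_2<2(\sigma^2-1)$, positivity of the numerator below, and
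\[
\delta_l<\delta_0:=\frac{\lambda_{\min}(\mathcal Q)-2\max(\xi_1,\xi_2)(\sigma+1)h_2}{2\sigma^2(1+\sigma^2)\|H\Lo\|\,\|R\|},\qquad
\mathcal Q=\begin{bmatrix}\sigma^2I&\sigma^3I-\sigma H\\ \sigma^3I-\sigma H&\sigma^4I-2H\end{bmatrix}.
\]
Testing $\mathcal Q$ on $(\sigma y,-y)$ with $Hy=h_1y$ gives $\lambda_{\min}(\mathcal Q)\le2h_1(\sigma^2-1)/(\sigma^2+1)$. These conditions therefore require $\max(\xi_1,\xi_2)<(\sigma-1)/(\sigma^2+1)<0.21$. The Hermitian part of $\ii\omega H+H\Le$ is $I/2$, so
\begin{equation}\label{eq:muH}
\mu(\G)\le2\|R\|\,\|H\Lo\| .
\end{equation}
Consequently
\begin{equation}\label{eq:old}
\delta_0\le\frac{4(\sigma^2-1)^2}{\sigma^2(\sigma^2+1)^2}\,\frac{h_1}{h_2\,\mu(\G)}
\le\frac{0.37}{\mu(\G)}\,\frac{\min\re\nu}{\max\re\nu},
\end{equation}
where $\nu$ runs over the eigenvalues of $\Le$ and we used $h_1\le1/(2\re\nu)\le h_2$. Thus \eqref{eq:cond} enlarges the interval on every graph, by a factor of at least $1.9\max\re\nu/\min\re\nu$. The gains required by Theorem \ref{thm:main} may be larger than those of \cite{ZWZ}.
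\end{rem}

\subsection{Sharpness of the Margin}

The constructions below use the following observation. Errors satisfying (L) with $\alpha d^x+\beta d^v=d$ exist whenever
\begin{equation}\label{eq:split}
|d_k|\le\delta_l(\alpha|x_{e,k}|+\beta|v_{e,k}|)\qquad\text{for all }k,
\end{equation}
since $d_k$ can be split in proportion to the two terms.

\begin{thm}\label{thm:conv}
Let $f=0$.

(1) Let $\G$ be any quasi-strongly connected digraph, $n\ge2(L+1)$ and $\delta_l\ge1/\mu(\G)$. For all $\alpha,\beta>0$, some trajectory under (L) does not reach edge agreement.

(2) Let $n\ge2$ and $N\ge30$. There is a strongly connected digraph on $N$ nodes with the following property. For all $\alpha,\beta>0$ there is a continuous odd map $Q:\R^n\to\R^n$ with $|Q(y)-y|\le22N^{-3/2}|y|$ for which \eqref{eq:agents} has a solution with $|z_\T(t)|\to\infty$.

(3) There are absolute constants $C_0,N_0$ such that the following holds for $n=1$, $N\ge N_0$ and $\delta_l\ge C_0N^{-3/2}\ln N$. There is a quasi-strongly connected digraph on $N$ nodes on which, for all $\alpha,\beta>0$, some trajectory under (L) does not reach edge agreement.
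\end{thm}

\begin{proof}[Proof of (1)]
We follow the known argument for the necessity of scaled small-gain conditions under time-varying uncertainty \cite{MT,Sh}. We may assume that the error-free system for $z_\T$ is asymptotically stable. Its transfer matrix from $-d$ to $\alpha x_e+\beta v_e$,
\[
\tilde\Gamma(\lambda)=(\alpha+\beta\lambda)R^T\bigl(\lambda^2I+(\alpha+\beta\lambda)\Le\bigr)^{-1}\Lo ,
\]
is then stable and vanishes at infinity. For real $\omega$, the roots of $\lambda^2=\ii\omega(\alpha+\beta\lambda)$ have an imaginary sum. One of them has $\re\lambda\ge0$, and there $\tilde\Gamma(\lambda)=\Gamma(\omega)$. By the maximum modulus principle,
\begin{equation}\label{eq:big}
\sup_\omega\|D\tilde\Gamma(\ii\omega)D^{-1}\|\ge\mu(\G)\ge1/\delta_l\qquad\text{for every positive diagonal }D .
\end{equation}

Consider the vectors $\bigl(\delta_l^2|(\tilde\Gamma(\ii\omega)d)_k|^2-|d_k|^2\bigr)_{k\le L}$, where $\omega\in\R\cup\{\infty\}$ and $d\in\C^L$ is a unit vector. Their convex hull is compact. If it missed the nonnegative orthant, a functional with nonnegative coefficients would be uniformly negative on it. By compactness the coefficients could be taken positive, and using them as the diagonal of $D^2$ would contradict \eqref{eq:big}. By Carath\'eodory's theorem, there are thus at most $L+1$ pairs $(\omega_r,d^r)$, with $d^r\ne0$, such that
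\[
\sum_r|d_k^r|^2\le\delta_l^2\sum_r|(\tilde\Gamma(\ii\omega_r)d^r)_k|^2\qquad\text{for all }k .
\]
The right side is positive for some $k$. Pairs with $\omega_r=\infty$ contribute nothing to it, and we delete them.

Identify pairs of real coordinates with $\C$. Apply the input $d^re^{\ii\omega_rt}$ in the $r$-th complex coordinate, take the steady-state response of $z_\T$, and set unused coordinates to zero. Then $|d_k|\le\delta_l|\alpha x_{e,k}+\beta v_{e,k}|$, which implies \eqref{eq:split}. The norm $|\alpha x_e+\beta v_e|$ is a positive constant.
\end{proof}

For (2) and (3) we use a ring with nodes $-m,\dots,M$, in which each node $h$ listens to $h+1$, and $M+1$ means $-m$. The nodes $h<0$ carry a weakly damped wave, which can be sustained by a correction of relative size about $m^{-1/2}$. The nodes $h\ge0$ receive additional backward edges, so that their $M$ small errors add up to this correction.

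\begin{proof}[Proof of (2)]
It suffices to treat $\R^2=\C$, letting $Q$ act as the identity on further coordinates. Put $m=\lceil N/3\rceil\ge10$, $M=N-m-1$ and $\delta=22N^{-3/2}$. By the intermediate value theorem there is $\theta\in(0,\pi/2)$ with
\[
\cos\theta=\cos^m\chi,\qquad \chi=(2\pi-\theta)/m .
\]
From $e^{-\theta^2/2}\ge\cos\theta\ge e^{-m\tan^2\chi/2}$ we get $\theta\le\sqrt m\tan(2\pi/m)\le7.27/\sqrt m$. Since $M-\frac12\ge0.594N$, the angle $\tau=\theta/(M-\frac12)$ is less than $\delta$.

\emph{The graph.} Let each node $h\ge2$ of the ring also listen to $h-2$. For small $\epsilon>0$ put
\[
X_h=(1+\ii\tan\chi)^h\quad(h\le0),\qquad X_h=1+\epsilon\bigl(e^{\ii(h-1)\tau}-e^{-\ii\tau}\bigr)\quad(h\ge0).
\]
We find positive weights and factors $g_{hj}=\cos\phi_{hj}\,e^{\ii\phi_{hj}}$, with $|\phi_{hj}|\le\tau$, such that
\begin{equation}\label{eq:rot}
\nu X_h=\sum_ja_{hj}g_{hj}(X_j-X_h)\qquad\text{for all }h
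\end{equation}
holds with $\nu=\ii$. Note that $|g_{hj}-1|=|\sin\phi_{hj}|<\delta$.

For $h<0$ take $a_{h,h+1}=\cot\chi$ and $\phi_{h,h+1}=0$. For $0\le h<M$, the difference $X_{h+1}-X_h$ has argument $\pi/2+(h-\frac12)\tau$. The same is true for $h=M$ in the limit $\epsilon\to0$, because $X_{-m}-1=\ii e^{\ii\theta}\sin\theta$. Also $\ii X_h\to\ii$ for $h\ge0$. For $h=0,1$, a rotation by an angle near $\pm\tau/2$ therefore suffices. For $h\ge2$, the difference $X_{h-2}-X_h$ has argument $-\pi/2+(h-2)\tau$. Rotate the forward difference by $-\tau$ and the backward one by $\tau$. The limiting arguments become
\[
\pi/2+(h-\tfrac32)\tau\qquad\text{and}\qquad-\pi/2+(h-1)\tau .
\]
They lie strictly on opposite sides of $\pi/2$ and differ by $\pi-\tau/2$. For small $\epsilon$, the number $\ii X_h$ is thus a positive combination of the two rotated differences. Fix such an $\epsilon$ and the resulting weights.

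\emph{The map $Q$.} Replace $\nu$ by $\ii+\epsilon'$ with small $\epsilon'>0$. For this $\nu$ and every vector $X$ near the one above, \eqref{eq:rot} can be restored by adjusting the complex factors $g_{h,h+1}$, keeping $|g_{h,h+1}-1|<\delta$.

Given the gains, $\lambda^2=\nu(\alpha+\beta\lambda)$ has a root with $\re\lambda>0$, since its roots sum to $\beta\nu$. Define
\[
\psi(y)=\exp\Bigl(2\ii\Bigl(\arg y-\frac{\im\lambda}{\re\lambda}\ln|y|\Bigr)\Bigr)\qquad(y\ne0).
\]
This function is continuous and multiplicative, its level sets have measure zero, and $\psi(\pm e^{\lambda t})=1$. Let $Z=E^TX$. No two edges join the same pair of nodes, so $Z_k$ and $Z_l$ are independent linear forms in $X$ for $k\ne l$. Hence for almost every $X$ the $L$ sets $\{\psi(Z_k),\psi(\lambda Z_k)\}$ are pairwise disjoint. Choose such an $X$ near the original one.

Let $G$ be a continuous map from the unit circle into the disc $\{|g-1|\le\delta\}$ that equals the factor of edge $k$ on the $k$-th set. Put $Q(y)=G(\psi(y))y$ and $Q(0)=0$. This map is continuous and odd, and it obeys the required bound. By \eqref{eq:rot}, $x(t)=e^{\lambda t}X$ solves \eqref{eq:agents}.
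\end{proof}

\begin{proof}[Proof of (3)]
Put $m=\lfloor N/2\rfloor$ and $M=N-m-4$, which leaves three nodes outside the ring. All functions in Steps 1--4 have period $m+\sqrt m$. We write $\langle S\rangle$ for the mean of $S$, and $[S](t)=|S(t)-\langle S\rangle|+|\langle S\rangle|$.

\emph{Step 1: the wave.} Let $\omega=2\pi/(m+\sqrt m)$, $K=2\ln m$ and $W_0(t)=\sinh(K\sin\omega t)$. Let $s_0$ satisfy $\sqrt m\,\dot s_0=W_0$. For $h=-1,\dots,-m$, let $s_h$ be the periodic solution of $\dot s_h=s_{h+1}-s_h$. Put $W_1=s_{-m}-s_0$. Both $W_0$ and $W_1$ have mean zero.

We have $s_{-m}(t)=\mathbb E\,s_0(t-Y)$, where $Y$ is a sum of $m$ independent exponential variables of mean one. With $U=1+(m-Y)/\sqrt m$, periodicity gives
\[
W_1(t)=\mathbb E\int_0^UW_0(t+\sqrt m\,u)\,du,\qquad \mathbb EU=1 .
\]
For $m\ge4$ we have $\mathbb Ee^{\pm(Y-m)/\sqrt m}=e^{\mp\sqrt m}(1\mp m^{-1/2})^{-m}\le e$, so $\mathbb Ee^{|U|}\le2e^2$. Let $\kappa=K\omega\sqrt m\le4\pi m^{-1/2}\ln m$. The inequality $|\sinh(a+b)-\sinh a|\le(e^{|b|}-1)\cosh a$ yields
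\[
|W_1-W_0|\le\kappa\,\mathbb E\bigl[U^2e^{\kappa|U|}\bigr]\,(|W_0|+1).
\]
The expectation is bounded by an absolute constant once $\kappa\le1/2$. Moreover $\langle|W_0|\rangle\ge\frac23\sinh(\ln m)$, since $|\sin\omega t|\ge1/2$ on two thirds of a period. So with $\Delta=C_1m^{-1/2}\ln m$, for an absolute constant $C_1$ and all large $m$,
\begin{equation}\label{eq:wave}
|W_1-W_0|\le\Delta(|W_0|+1),\qquad \Delta\le\tfrac12,\qquad \langle|W_0|\rangle\ge3/\Delta .
\end{equation}

\emph{Step 2: from $W_0$ to $W_1$ in small steps.} For $\theta\in[0,1]$ let $W_\theta=(1-\theta)W_0+\theta W_1$. By \eqref{eq:wave}, $|W_\theta|+1\ge(|W_0|+1)/2$. Hence
\[
|W_1-W_0|\le2\Delta(|W_\theta|+1),\qquad \langle|W_\theta|\rangle\ge1/\Delta .
\]
For $S=W_\theta+b|W_\theta|$ with $0\le b\le\Delta$, it follows that $[S]\ge\max(|W_\theta|/2,\ b/\Delta)$.

Move $(\theta,b)$ along $(0,0)\to(0,\Delta)\to(1,\Delta)\to(1,0)$ in $M$ steps, dividing each leg into at least $J=\lfloor M/3\rfloor$ equal steps. This gives Lipschitz functions $S_0=W_0,S_1,\dots,S_M=W_1$. On the first and last legs, a step changes $S$ by at most $\Delta|W_\theta|/J\le2\Delta[S]/J$. On the middle leg the change is at most $3\Delta(|W_\theta|+1)/J\le9\Delta[S]/J$. At one end of every step $b>0$, so that $[S]>0$ there for all $t$. With $\delta=10\Delta/J=O(N^{-3/2}\ln N)$ we conclude that
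\begin{equation}\label{eq:chain}
|S_h-S_{h-1}|<\delta\bigl([S_h]+[S_{h-1}]\bigr)\qquad\text{for all }t\text{ and }1\le h\le M .
\end{equation}

\emph{Step 3: the weights.} Let each node $h\ge1$ of the ring also listen to $h-1$. For a large number $A$, take $a_{h,h+1}=1$ for $h<0$, $a_{0,1}=A/\sqrt m$ and $a_{M,-m}=A$, and give all other edges the weight $A^2$. Define $s_{h+1}=s_h+S_h/A$ for $0\le h<M$.

For $h\le0$ we then have $\dot s_h=a_{h,h+1}(s_{h+1}-s_h)$. For $h\ge1$ and large $A$,
\begin{equation}\label{eq:slack}
\Bigl|\dot s_h-\sum_ja_{hj}(s_j-s_h)\Bigr|\le\delta\sum_ja_{hj}[s_j-s_h]-1\qquad\text{a.e.}
\end{equation}
Indeed, uniformly in $t$ as $A\to\infty$, the left side is $A|S_h-S_{h-1}|+O(1)$ and the sum on the right is $A([S_h]+[S_{h-1}])+O(1)$. The gap in \eqref{eq:chain} is bounded away from zero by continuity and periodicity. Fix such an $A$.

\emph{Step 4: small $\epsilon=\alpha/\beta^2$.} The function $x(t)=X(\beta t)$ is a trajectory of the ring under (L), with $\delta_l\ge\delta$, provided that for every $h$
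\begin{equation}\label{eq:adm}
\Bigl|\ddot X_h-\sum_ja_{hj}(\dot Z_{hj}+\epsilon Z_{hj})\Bigr|\le\delta\sum_ja_{hj}\bigl(|\dot Z_{hj}|+\epsilon|Z_{hj}|\bigr),\qquad Z_{hj}=X_j-X_h .
\end{equation}
To see this, distribute the residual at $h$ proportionally over its incoming edges and use \eqref{eq:split}.

Let $X_h$ be the periodic solution of $\dot X_h+\epsilon X_h=s_h^\epsilon$. Here $s^\epsilon_h=s_h$ for $h=-m$ and for $h\ge2$, and recursively
\[
s^\epsilon_{h+1}=s^\epsilon_h+\ddot X_h/a_{h,h+1}\qquad(h=-m,\dots,0).
\]
The left side of \eqref{eq:adm} then vanishes for $h\le0$.

We have $\epsilon X_h(t)=\int_0^\infty\epsilon e^{-\epsilon u}s^\epsilon_h(t-u)\,du$. So if $s_h^\epsilon\to s_h$ uniformly as $\epsilon\to0$, then
\[
\epsilon X_h\to\langle s_h\rangle,\qquad \dot X_h\to s_h-\langle s_h\rangle,\qquad \ddot X_h-\dot s^\epsilon_h=-\epsilon\dot X_h\to0
\]
uniformly. If $s_h^\epsilon$ converges with all derivatives, so do these three expressions. As $s_{-m}$ is smooth, induction shows that $s^\epsilon_h\to s_h$ with all derivatives for $-m\le h\le1$. Consequently \eqref{eq:slack} implies \eqref{eq:adm} for $h\ge1$, for all $\epsilon$ up to some $\epsilon_0>0$. Since $s_1^\epsilon-s_0^\epsilon\to W_0/A$, we may also assume $X_1\not\equiv X_0$. This periodic trajectory does not reach agreement.

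\emph{Step 5: the remaining gains.} Let the three spare nodes form a directed cycle, and let each also listen to node $0$. Give these six edges the weight $w=\epsilon_0/24$. The new nodes do not influence the ring, so Step 4 still applies when $\epsilon\le\epsilon_0$. The Laplacian now has the eigenvalue $w(2-e^{2\pi\ii/3})$. By Lemma \ref{lem:ycc}, agreement of all error-free trajectories requires $\epsilon<70w/3<\epsilon_0$. Hence agreement also fails when $\epsilon>\epsilon_0$.
\end{proof}

\begin{rem}
The right side of \eqref{eq:univ} is asymptotic to $\sqrt{11/4}\,N^{-3/2}$. By Theorem \ref{thm:conv}, no criterion based on (L) can improve it by more than a constant factor for $n\ge2$, or by more than a factor $O(\ln N)$ for $n=1$. The map in part (2) depends on the gains and is not componentwise, and the errors in parts (1) and (3) vary with time. We do not claim that a specific staircase quantizer fails at these intervals.
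\end{rem}

\section{Examples}

\subsection{The Five-agent Network}

For the network simulated in \cite{ZWZ}, that paper requires $\delta_l<0.0301$. Condition \eqref{eq:univ} admits $\delta_l\le0.081$ on every quasi-strongly connected network of five agents. For this particular network $\|R\|=2$, and the numerical data in \cite{ZWZZ} give $\sigma^2(1+\sigma^2)\|H\Lo\|=6.7121$ at $\sigma=1.64$. Then \eqref{eq:muH} yields $\mu(\G)\le2.71$, and \eqref{eq:cond} admits $\delta_l\le0.26$. Both statements hold for arbitrary Lipschitz constants, with suitably large gains.

\subsection{Acyclic Graphs and Directed Cycles}

Let $\G$ be acyclic. Group the edges by their heads and order the heads topologically. Then $L_e$ and $\Gamma(\omega)$ are block triangular. The diagonal block of $\Gamma(\omega)$ at node $i$ is $\mathbf 1w^T/(\ii\omega+\deg(i))$, where $w$ lists the weights entering $i$. After scaling by $\diag(\sqrt{w_k})$ this block has norm at most one. A further blockwise scaling makes the other blocks uniformly small. Hence $\mu(\G)=1$, and every $\delta_l<1/\sqrt2$ is admissible. In contrast, on the three-node path with weights $1$ and $\epsilon<1$, inequality \eqref{eq:old} limits the interval of \cite{ZWZ} to $0.37\epsilon$.

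For the directed cycle with unit weights, $L_e$ is normal with eigenvalues $1-e^{2\pi\ii r/N}$. Thus $\mu(\G)$ is the largest value of $|\nu|/\re\nu$ over the nonzero eigenvalues, which is $1/\sin(\pi/N)$. Theorem \ref{thm:main} admits $\delta_l<\sin(\pi/N)/\sqrt2$, whereas \eqref{eq:old} gives $\delta_0=O(N^{-3})$.

\section{Conclusions}

With suitably large gains, the second-order protocol tolerates logarithmic quantization intervals of order $N^{-3/2}$ on every quasi-strongly connected digraph, for all weights and all Lipschitz constants. Under the relative error bound alone, this order is exact in dimension at least two and exact up to a logarithm in dimension one. Under the uniform error bound, the leading term of the worst-case position error at large gains is given by the absolute row sums of the projection $\Pi$. It remains open whether the logarithm is needed in the scalar case, and whether the monotonicity of the standard logarithmic quantizer permits a larger interval.

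\end{document}
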